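# Stable RKHSs and integrability of Gaussian rough paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reproducing kernel Hilbert spaces (RKHSs) enter the study of differential equations driven by Gaussian noise as Cameron–Martin spaces. Such equations can be solved pathwise whenever the covariance has finite $\rho$-variation with $\rho<2$. Moment bounds for their flows rest on the tail estimate of Cass, Litterer and Lyons, which for $\rho\ge 3/2$ has required an extra hypothesis on the RKHS, called complementary Young regularity. In this paper the hypothesis is removed. We also obtain the necessary and sufficient condition for each Weibull tail exponent. It is a test on sign vectors which extends the one used for stable kernels in linear system identification. Finite moments of the Jacobian and Malliavin smoothness of the solution follow for every $\rho<2$. Averaging over signs also shows how the main covariance classes of the theory are nested.

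## 1 Introduction

A positive semidefinite kernel determines both an RKHS and a centered Gaussian process. The RKHS is the Cameron–Martin space of the process, i.e. the set of directions along which its law can be shifted without becoming singular [5]. Its elements are usually much smoother than the sample paths, yet they govern the probability of rare events.

This link is important for equations
$$dY_t=\sum_{a=1}^d V_a(Y_t)\,dX^a_t \tag{1}$$
driven by Gaussian noise that is not a semimartingale. Rough path theory [17] solves (1) once the iterated integrals of $X$ are given. Friz and Victoir [11] constructed them for all processes with independent components whose covariances have finite $\rho$-variation, $\rho<2$. The usual pathwise bound on the Jacobian of the flow is however not integrable. Cass, Litterer and Lyons [7] replaced it by a bound exponential in $N$, the number of disjoint time intervals on which the rough path has unit size, see also [10]. They then proved that
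$$\mathbb P(N\ge n)\le C\exp(-c\,n^{2/q}). \tag{2}$$
For $q<2$ this gives all the moments of the Jacobian. The estimate underlies later results on Malliavin smoothness [15], smooth densities [6] and the moment problem for signatures [8].

The proof of (2) shifts a sample path along the RKHS and integrates the path against the shift by Young's inequality. It thus needs *complementary Young regularity*: paths of finite $p$-variation and RKHS functions of finite $q$-variation, with $1/p+1/q>1$. This is automatic if $\rho<3/2$. For $3/2\le\rho<2$ it can fail. The closest general result in that range is due to Friz, Gess, Gulisashvili and Riedel [9], who recover it from a stronger, mixed variation condition. For kernels without complementary regularity, (1) has a solution but, to our knowledge, it has remained open whether its Jacobian has finite moments.

Our approach comes from linear system identification, where an RKHS is called stable if it contains only absolutely summable impulse responses. Bisiacco and Pillonetto [2] characterized stability through the quadratic form of the kernel on vectors of signs, see also [3]. Averaging over all such vectors, they showed that stable kernels have finite trace. We apply these two devices to the increments of $X$, with the following outcomes.

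First, we arrange four covariance classes in a strictly increasing chain, the largest being that of Friz and Victoir. In particular, a condition on the RKHS alone suffices to construct the rough path.

Second, we prove (2) on the whole of that class, with $q=\rho$. More precisely, (2) holds for a given $q$ if and only if the kernels pass a sign test of order $q$. The main step shows that the integrals of a typical path against the RKHS pass the same test, even where Young's inequality does not apply.

Third, we remove complementary regularity from the results on Jacobian moments, Malliavin smoothness and expected signatures.

Section 2 sets up notation and introduces the sign test. Section 3 compares the covariance classes, and Section 4 contains the tail theorem and its consequences. After the conclusions, all the proofs are given in the Appendix.

## 2 Overview on Gaussian rough paths and the sign test

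Throughout, $X=(X^1,\dots,X^d)$ is a centered Gaussian process on $[0,1]$ with continuous paths, independent components and $X_0=0$. The covariance of $X^a$ is $R^a$, and $\mathcal H$ is the direct sum of the corresponding RKHSs. The index is dropped when one component is discussed.

Intervals are closed, and are called disjoint if their interiors are disjoint. For $I=[s,t]$ we write $f(I)=f_t-f_s$. We also set $R(I,J)=\mathbb E\,X(I)X(J)$ and $\sigma(I)^2=R(I,I)$. For a function $Z$ of intervals, such as the increments of a path, the $r$-variation is
$$|Z|_{r;I}=\sup_{\mathcal P}\Big(\sum_{J\in\mathcal P}|Z(J)|^r\Big)^{1/r},$$
where $\mathcal P$ ranges over the finite partitions of $I$. The kernel $R$ has *finite $\rho$-variation* if $\sum_{I\in\mathcal P,J\in\mathcal Q}|R(I,J)|^\rho$ is bounded over all pairs of partitions of $[0,1]$.

For a Lipschitz path $x$, let
$$S^k_{[s,t]}(x)=\int_{s<t_1<\dots<t_k<t}dx_{t_1}\otimes\dots\otimes dx_{t_k}.$$
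Let $X^{\mathcal P}$ be the piecewise linear interpolation of $X$ on $\mathcal P$. The next result is from [11] and [12, Chapter 15], with the control function supplied by [13].

**Theorem 1 (Natural lift).** *Let each $R^a$ have finite $\rho$-variation, $1\le\rho<2$, and let $2\rho<p<4$. As the mesh of $\mathcal P$ tends to zero, $(S^k(X^{\mathcal P}))_{k\le\lfloor p\rfloor}$ converges in $p$-variation, in probability, to a geometric $p$-rough path $\mathbf X$. Moreover, for each $\gamma\in(\frac14,\frac1{2\rho})$ there is a continuous strictly increasing function $\varphi$ such that*
$$\mathbb E\,|S^k_{[s,t]}(X^{\mathcal P})|^2\le(\varphi(t)-\varphi(s))^{2k\gamma},\qquad k=1,2,3, \tag{3}$$
*for every $\mathcal P$ and all nodes $s<t$ of $\mathcal P$.* ■

The size of a rough path on $I$ is measured by
$$[\mathbf X]_I=\sum_{k\le\lfloor p\rfloor}|\mathbf X^k|_{p/k;I}^{p/k}.$$
For $\alpha>0$, let $N_\alpha(\mathbf X)$ be the largest number of disjoint intervals with $[\mathbf X]_I\ge\alpha$. It differs by at most one from the greedy count of [7].

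Given disjoint intervals $I_1,\dots,I_n$, consider the matrix $K_{ij}=R(I_i,I_j)$. The reproducing property gives
$$u^\top Ku=\sup_{\|h\|_{\mathcal H}\le1}\Big(\sum_i u_ih(I_i)\Big)^2. \tag{4}$$

**Definition 2 (Stability of order $q$).** Let $q\ge1$. The kernel $R$ is *$q$-stable* if there is a constant $A$ such that, for every $n$ and every $n$ disjoint intervals,
$$\max_{u\in\{-1,1\}^n}u^\top Ku\le A^2n^{2-2/q}. \tag{5}$$

By (4), an equivalent requirement is
$$\sum_{i=1}^n|h(I_i)|\le A\,n^{1-1/q}\|h\|_{\mathcal H}\qquad\forall h\in\mathcal H. \tag{6}$$
For $q=1$, (5) is the stability test of [2] applied to increments. It says that all the functions in $\mathcal H$ have bounded variation.

**Remark 3.** By (6), the $i$-th largest increment of $h$ is at most $Ai^{-1/q}\|h\|_{\mathcal H}$. Hence $q$-stability gives finite $r$-variation of $h$ for every $r>q$. Conversely, if all $h\in\mathcal H$ have finite $q$-variation, the closed graph theorem and Hölder's inequality give (6). Finally, Hölder's inequality on the $n^2$ entries of $K$ shows that *a kernel of finite $\rho$-variation is $\rho$-stable*.

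## 3 Inclusion properties of four covariance classes

Among the covariances of scalar processes as in Section 2, we consider

- the set $\mathcal S_m$ of kernels with finite mixed $(1,\rho)$-variation for some $\rho\in[1,2)$, i.e.
$$\sup_{\mathcal P,\mathcal Q}\sum_{J\in\mathcal Q}\Big(\sum_{I\in\mathcal P}|R(I,J)|\Big)^\rho<\infty;$$
- the set $\mathcal S_s$ of kernels that are $q$-stable for some $q<4/3$;
- the set $\mathcal S_Y$ of kernels with complementary Young regularity;
- the set $\mathcal S_v$ of kernels with finite $\rho$-variation for some $\rho<2$.

**Theorem 4.** *The following inclusions hold, and all are strict:*
$$\mathcal S_m\subset\mathcal S_s\subset\mathcal S_Y\subset\mathcal S_v. \tag{7}$$
■

The first inclusion is due to [9]. Its strictness reflects the gap between absolutely summable and stable kernels found in [1]. Even a $1$-stable kernel can lie outside $\mathcal S_m$.

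The second inclusion is the counterpart of the finite-trace theorem of [2]. Averaging over signs turns regularity of the RKHS into a bound on variances, and hence into regularity of the paths.

The third inclusion shows that complementary regularity implies the hypothesis of Theorem 1. Gassiat and Klose [14] constructed lifts directly from a controlled form of complementary regularity. By (7), their covariances also belong to $\mathcal S_v$. The kernels for which (2) was missing are those in $\mathcal S_v\setminus\mathcal S_Y$.

## 4 The necessary and sufficient condition for Weibull tails

### 4.1 Tails and stability

Our main result shows that the RKHS alone decides the tail exponent.

**Theorem 5 (Tail estimate without complementary regularity).** *Let each $R^a$ have finite $\rho$-variation, $1\le\rho<2$. Fix $p\in(2\rho,4)$, $\alpha>0$ and $q\ge1$. There exist $c,C>0$ such that*
$$\mathbb P\big(N_\alpha(\mathbf X)\ge n\big)\le C\exp(-c\,n^{2/q})\qquad\forall n \tag{8}$$
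*if and only if each $R^a$ is $q$-stable. In particular, (8) always holds with $q=\rho$.* ■

The exponent $2/\rho$ cannot be improved over the class, as the last example in Section 6.1 shows. At the other extreme, $N_\alpha(\mathbf X)$ has a Gaussian tail exactly when the kernels are $1$-stable. If the kernels are $q$-stable with $q<4/3$, Theorem 4 supplies a suitable $\rho$, so the sign test is the only condition to check.

For fractional Brownian motion, Boedihardjo and Geng [4] proved the finer fact that the exponent of [7] is essentially attained by rough line integrals. The necessity part of Theorem 5 concerns only $N_\alpha$, but covers every kernel in $\mathcal S_v$.

### 4.2 Consequences for rough differential equations

Let the vector fields in (1) be smooth and bounded, with bounded derivatives of all orders. Let $U_t(y)$ be the solution driven by $\mathbf X$ and started at $y$.

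**Theorem 6 (Integrability for every $\rho<2$).** *Let each $R^a$ have finite $\rho$-variation, $1\le\rho<2$. Then:*

1. *for every $k\ge1$, the variable $\sup_{t,y}|\nabla^kU_t(y)|$ has finite moments of all orders;*
2. *$U_t(y)$ belongs to the Malliavin space $\mathbb D^\infty$;*
3. *the signature satisfies $\sum_{k\ge0}\lambda^k\,\mathbb E|\mathbf X^k_{[0,1]}|<\infty$ for every $\lambda>0$, so its law is determined by its expectation.* ■

Under complementary Young regularity, these conclusions go back to [7, 10], [15] and [8], respectively.

## 5 Conclusions

The integrability theory of Cass, Litterer and Lyons holds for every Gaussian rough path of Friz and Victoir. The admissible tail exponents are exactly those allowed by a sign test, which at $q=1$ is the stability test of system identification. We have not addressed Hörmander's theorem in this generality. Its known proofs also use Young integration to study the Malliavin matrix, and that step would need a separate argument.

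## 6 Appendix

The letters $C,c,\delta$ denote positive constants that may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm. Young's inequality [12, Chapter 6] states that, for $I=[s,t]$ and $1/r_1+1/r_2>1$,
$$\Big|\int_I(f-f_s)\,dg\Big|\le C|f|_{r_1;I}\,|g|_{r_2;I}. \tag{9}$$
Comparison with an integral gives, for $r>q$,
$$\sum_{i\ge1}\min(\varepsilon,Bi^{-1/q})^r\le\frac r{r-q}B^q\varepsilon^{r-q}. \tag{10}$$
We also use three dimension-free facts about a standard Gaussian vector $\xi$, see [5].

- (G1) If $F$ is $L$-Lipschitz, then $\mathbb P(F(\xi)>\mathbb EF(\xi)+Lt)\le e^{-t^2/2}$.
- (G2) If $\mathbb P(\xi\in G)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,G)\ge t)\le e^{-t^2/2}$ (Borell's inequality).
- (G3) A polynomial $Q$ satisfies $\mathbb E|Q(\xi)|^\nu\le C(\mathbb E|Q(\xi)|)^\nu$, with $C$ depending only on $\nu$ and the degree.

### 6.1 Proof of Theorem 4

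**1. $\mathcal S_m\subset\mathcal S_s$**

Hölder's inequality gives $u^\top Ku\le\sum_j\sum_i|K_{ij}|\le Cn^{1-1/\rho}$. This is (5) with $q=2\rho/(\rho+1)<4/3$.

For strictness we use the classical symmetric Hadamard matrices $W_k$ of order $n=2^k$. Set
$$K_k=k^{-2}n^{-1}(\mathrm{Id}+n^{-1/2}W_k),\qquad 0\preceq K_k\preceq2k^{-2}n^{-1}\mathrm{Id}.$$
Let $(\eta_i)$ be a centered Gaussian sequence with covariance $\bigoplus_{k\ge1}K_k$. This matrix is dominated by a diagonal one with summable entries $d_i$. Divide $[0,1)$ into consecutive intervals with lengths proportional to $d_i$, and let $X$ be linear on the $i$-th one with increment $\eta_i$.

Then $\sigma(I)^2\le C|I|$, so $X$ has a continuous version on $[0,1]$. A signed sum of increments over disjoint intervals equals $\sum_i\theta_i\eta_i$ with $|\theta_i|\le1$. Its variance is at most $\sum_id_i$, so $R$ is $1$-stable.

Each of the $n$ rows of $K_k$ has absolute sum at least $k^{-2}(n-1)n^{-3/2}$. For every $\rho<2$, the sum of the $\rho$-th powers of these row sums diverges with $k$. Hence $R\notin\mathcal S_m$.

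**2. $\mathcal S_s\subset\mathcal S_Y$**

The next lemma is the averaging argument of [2].

**Lemma 7.** *If $R$ is $q$-stable, then $\sum_{i=1}^n\sigma(I_i)^2\le A^2n^{2-2/q}$ for disjoint $I_1,\dots,I_n$.*

*Proof:* The average of $uu^\top$ over $u\in\{-1,1\}^n$ is the identity. So $\operatorname{tr}K$ is the average of $u^\top Ku$, and (5) applies. □

The $i$-th largest $\sigma(I)$ in a partition is therefore at most $Ai^{1/2-1/q}$. So the continuous path $t\mapsto X_t\in L^2$ has finite $p_0$-variation whenever $1/p_0<1/q-1/2$. After a time change it is $1/p_0$-Hölder. Kolmogorov's criterion then gives sample paths of finite $p$-variation for all $p>p_0$, as in Jain and Monrad [16].

By Remark 3, the RKHS functions have finite $r$-variation for all $r>q$. The sum $1/p+1/r$ can be brought arbitrarily close to $2/q-1/2$, which exceeds $1$ if $q<4/3$.

For strictness, given $\rho>1$, let $g_\rho$ consist of consecutive tents accumulating at $1$, with heights $(i\log^2(i+1))^{-1/\rho}$. It is continuous, and has finite $r$-variation exactly when $r\ge\rho$. The rank-one kernel $g_{3/2}(s)g_{3/2}(t)$ belongs to $\mathcal S_Y$, with $p=q=3/2$. By Remark 3 it is not in $\mathcal S_s$.

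**3. $\mathcal S_Y\subset\mathcal S_v$**

Let $p,q$ be complementary exponents for $R$. By Fernique's theorem [5], the $p$-variation of $X$ has a finite $p$-th moment. Hence $\sum_{I\in\mathcal P}\sigma(I)^p\le C$ for all $\mathcal P$.

Since $|h(I)|\le\sigma(I)\|h\|_{\mathcal H}$, we may replace $q$ by $\min(p,q)$. Increasing it slightly, we may assume $1<q<2$ and $\eta:=1/p+1/q-1>0$. The closed graph theorem and (4) give $u^\top Ku\le C\|u\|_{q'}^2$, where $q'=q/(q-1)>2$.

Order the intervals of $\mathcal P$ by decreasing $\sigma$, and let $\mathcal P_k$ contain those with rank in $[2^k,2^{k+1})$. On this block $\sigma\le C2^{-k/p}$. Let $y=(X(I))_{I\in\mathcal P_k}$ have covariance $K$. Then
$$\|K\|_F^2=\mathbb E\,y^\top Ky\le C\,\mathbb E\|y\|_{q'}^2\le C\Big(\sum_{I\in\mathcal P_k}\sigma(I)^{q'}\Big)^{2/q'}\le C2^{-2\eta k}.$$
Split a second partition $\mathcal Q$ in the same way, and let $K'$ be the covariance of its block $\mathcal Q_l$. The Cauchy–Schwarz inequality in $L^2\otimes L^2$ gives
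$$\sum_{I\in\mathcal P_k,J\in\mathcal Q_l}R(I,J)^2=\Big\langle\sum_IX(I)^{\otimes2},\sum_JX(J)^{\otimes2}\Big\rangle\le\|K\|_F\|K'\|_F\le C2^{-\eta(k+l)}.$$
By Hölder's inequality, the corresponding sum of $\rho$-th powers is at most $C2^{(k+l)(1-\rho(1+\eta)/2)}$. This is summable over $k,l$ when $2/(1+\eta)<\rho<2$.

For strictness, fix $\rho\in[3/2,2)$ and take $X=B+\zeta g_\rho$. Here $B$ is fractional Brownian motion with Hurst index $1/(2\rho)$, and $\zeta$ is an independent standard Gaussian variable. The covariance of $B$ has finite $\rho$-variation [11], and hence so does that of $X$.

The paths of $X$, like those of $B$, have infinite $p$-variation for $p<2\rho$. The RKHS contains $g_\rho$. Any admissible exponents thus satisfy $1/p+1/q\le3/(2\rho)\le1$, so $R\notin\mathcal S_Y$. By Remark 3, this kernel is also not $q$-stable for any $q<\rho$.

### 6.2 Proof of Theorem 5

**1. Sufficiency**

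By Remark 3 we may assume $q\le\rho$. Fix $\gamma$ with
$$\tfrac14<\tfrac1p<\gamma<\tfrac1{2\rho}.$$
Variations, $q$-stability and $N_\alpha$ are invariant under time changes. So we may assume that $\varphi$ in (3) is linear.

Let $\mathcal D_j$ be the partition into dyadic intervals of length $2^{-j}$. We first work with $\xi=X^{\mathcal D_m}$. **No constant below depends on $m$.** Let $R^a_m$ be the covariances of $\xi$, and let $\mathcal H_m$ be its RKHS, with norm $\|\cdot\|$. This space is finite-dimensional and $\xi$ is a standard Gaussian vector in it. Its unit ball consists of the interpolants of the unit ball of $\mathcal H$.

The interpolant of $f$ at $t$ is the average of $f(2^{-m}\lfloor2^mt+\theta\rfloor)$ over $\theta\in[0,1)$. Each rounding map is monotone, so it preserves disjointness of intervals. By convexity, for $h\in\mathcal H_m$, disjoint $I_1,\dots,I_n$ and all $l$,
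$$\sum_{i=1}^n|h(I_i)|\le Cn^{1-1/q}\|h\|,\qquad\sum_{L,L'\in\mathcal D_l}|R_m^a(L,L')|^\rho\le C. \tag{11}$$
Moreover, for every dyadic interval $I$,
$$\mathbb E|S^k_I(\xi)|^2\le C|I|^{2k\gamma},\qquad k\le3. \tag{12}$$
For $|I|\ge2^{-m}$ this is (3). For shorter intervals it follows by scaling, since $\xi$ is linear there. The case $k=1$ gives
$$|h(L)|\le C2^{-\gamma l}\|h\|,\qquad|R^a_m(L,L')|\le C2^{-2\gamma l}\qquad(L,L'\in\mathcal D_l). \tag{13}$$

Let $\partial_h$ denote the derivative in the direction $h$.

**Lemma 8.** *There is a set $G_0\subset\mathcal H_m$ with $\mathbb P(\xi\in G_0)\ge3/4$ such that, for $x\in G_0$, $h\in\mathcal H_m$, $k\le3$ and every interval $I$,*
$$|S^k_I(x)|\le C|I|^{k/p},\qquad|\partial_hS^k_I(x)|\le C\|h\|\,|I|^{k/p}. \tag{14}$$

*Proof:* Let $I$ be dyadic. A coordinate $P$ of $S^k_I$ is a polynomial of degree at most $3$ on $\mathcal H_m$. Its Hermite expansion gives $\mathbb E\|\nabla P\|^2\le3\,\mathbb EP^2$. Put $Q=P^2+\|\nabla P\|^2$. By (12), (G3) and Markov's inequality,
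$$\mathbb P\big(Q(\xi)>\lambda|I|^{2k/p}\big)\le C_\nu\lambda^{-\nu}|I|^{2\nu(\gamma-1/p)}.$$
Choose $\nu$ with $\nu(\gamma-1/p)\ge1$. For large $\lambda$, the sum over all dyadic intervals, levels and coordinates is at most $1/4$. This defines $G_0$ and proves (14) for dyadic intervals.

An interval $I$ with dyadic rational endpoints is a finite union of maximal dyadic intervals $J$, at most two of each length. Thus $\sum_J|J|^{1/p}\le C|I|^{1/p}$. Chen's identity expresses $S^k_I$ as the sum of the products $S^{k_1}_{J_1}\otimes\dots\otimes S^{k_i}_{J_i}$ with $J_1<\dots<J_i$ and $k_1+\dots+k_i=k$. Hence $|S^k_I|\le C(\sum_J|J|^{1/p})^k$. The Leibniz rule gives the second bound in the same way. General intervals follow by continuity. □

Now consider the cross integrals
$$Z_{[s,t]}(x,h)=\int_s^t(x_\tau-x_s)\otimes dh_\tau.$$
The next lemma is the replacement for complementary regularity.

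**Lemma 9.** *There is a set $G\subset G_0$ with $\mathbb P(\xi\in G)\ge1/2$ such that, for $x\in G$, $h\in\mathcal H_m$ and all disjoint $I_1,\dots,I_n$,*
$$\sum_{i=1}^n|Z_{I_i}(x,h)|\le Cn^{1-1/q}\|h\|. \tag{15}$$

*Proof:* We treat the $(a,b)$ coordinate, still denoted by $Z$. Let $L^-$ and $L^+$ be the left and right halves of $L$. Then
$$Z_L=Z_{L^-}+Z_{L^+}+x^a(L^-)h^b(L^+).$$
Since $x$ and $h$ are Lipschitz, iteration gives, for $J\in\mathcal D_j$,
$$Z_J=\sum_{l\ge j}Z_{J,l},\qquad Z_{J,l}=\sum_{L\in\mathcal D_l,\,L\subset J}x^a(L^-)h^b(L^+).$$
For $u\in\{-1,0,1\}^{\mathcal D_j}$ with $n\ge1$ nonzero entries, define
$$F_{u,l}(x)=\sup_{\|h\|\le1}\sum_{J\in\mathcal D_j}u_JZ_{J,l}(x,h).$$
We construct $G$ so that, on it, for all $l\ge j\ge0$ and all $u$,
$$F_{u,l}(x)\le Cn^{1-1/q}2^{-\delta l}. \tag{16}$$

*Scales $l\le2j$.* The sum involves $n2^{l-j}$ intervals $L$. For $x\in G_0$, (14) and (11) give
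$$F_{u,l}(x)\le C2^{-l/p}(n2^{l-j})^{1-1/q}\le Cn^{1-1/q}2^{-(1/p-1/4)l},$$
because $l-j\le l/2$ and $1-1/q<1/2$.

*Scales $l>2j$.* Set $u_L=u_J$ for $L\subset J$. Then $F_{u,l}(x)=\|Tx\|$, where the operator $T$ on $\mathcal H_m$ is defined by
$$\langle Tx,h\rangle=\sum_{L\in\mathcal D_l}u_L\,x^a(L^-)h^b(L^+).$$
Expand the kernels in an orthonormal basis of $\mathcal H_m$. This gives the trace formula
$$\mathbb E F_{u,l}(\xi)^2=\operatorname{tr}T^*T=\sum_{L,L'}u_Lu_{L'}R^a_m(L^-,L'^-)R^b_m(L^+,L'^+).$$
By (11) and (13), the squares of the increments of each kernel over $\mathcal D_{l+1}\times\mathcal D_{l+1}$ sum to at most $C2^{-2\gamma(2-\rho)l}$. The Cauchy–Schwarz inequality yields
$$\mathbb EF_{u,l}(\xi)\le C2^{-\gamma(2-\rho)l}.$$

If $\|h\|\le1$, the $i$-th largest increment of $h$ over $\mathcal D_{l+1}$ is at most $C\min(2^{-\gamma l},i^{-1/q})$. By (10), the squares of these increments sum to at most $C2^{-\gamma(2-q)l}$. Applying this to both arguments of $T$, we get $\|T\|\le C2^{-\gamma(2-q)l}$.

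By (G1), outside an event of probability at most $e^{-\lambda^2nl/2}$,
$$F_{u,l}(\xi)\le C2^{-\gamma(2-\rho)l}+C\lambda\sqrt{nl}\;2^{-\gamma(2-q)l}. \tag{17}$$
For given $j$ and $n$ there are at most $2^{(j+1)n}\le2^{ln}$ vectors $u$. All the exceptional events together have probability at most
$$d^2\sum_{l\ge1}\sum_{n\ge1}l\,2^{ln}e^{-\lambda^2nl/2},$$
which is below $1/4$ for large $\lambda$. Let $G$ be the part of $G_0$ outside them.

Since $n\le2^j\le2^{l/2}$ and $1/q-1/2\le(2-q)/2$, we have $\sqrt n\le n^{1-1/q}2^{(2-q)l/4}$. As $\gamma>1/4$, (17) implies (16).

*Arbitrary intervals.* Let $x\in G$ and $\|h\|\le1$. Take any family of at most $2n$ intervals in $\mathcal D_j$, and let $u$ carry the signs of the corresponding $Z_J$. Summing (16) over $l\ge j$ bounds $\sum|Z_J|$ over this family by $Cn^{1-1/q}2^{-\delta j}$.

Decompose $I=[s,t]$, up to its endpoints, into its maximal dyadic intervals $J$, with right endpoints $t_J$. Fubini's theorem gives
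$$Z_I=\sum_J\big(Z_J+x^a(J)\,h^b([t_J,t])\big).$$
By (14), $\sum_J|x^a(J)|\le C$. Hence
$$|Z_I|\le\sum_J|Z_J|+C\max_{I'\subset I}|h(I')|.$$
Sum this over $I_1,\dots,I_n$. At most $2n$ intervals from each $\mathcal D_j$ occur, so the first terms contribute at most $Cn^{1-1/q}\sum_j2^{-\delta j}$. The last terms contribute at most $Cn^{1-1/q}$ by (11). □

We write $S(x)=(S^k(x))_{k\le\lfloor p\rfloor}$.

**Lemma 10.** *For $x\in G$ and $h\in\mathcal H_m$, one has $N_\alpha(S(x+h))\le C(1+\|h\|^q)$.*

*Proof:* Fix $r$ with $q<r<p/2$. If $q<4/3$, require also $r<4/3$. Define
$$v(I)=(1+\|h\|^q)|I|+\sup_{\mathcal P}\sum_{J\in\mathcal P}\min\big(1,|h(J)|+|Z_J(x,h)|\big)^r,$$
where $\mathcal P$ ranges over the partitions of $I$. This function is superadditive. By (11), (15) and (10),
$$v([0,1])\le C(1+\|h\|^q).$$
Let $J=[s,t]$ satisfy $v:=v(J)<1$. The truncation is then inactive inside $J$, so $|h|_{r;J}\le v^{1/r}$ and $|Z|_{r;J}\le v^{1/r}$. We claim that
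$$|S^k_J(x+h)|\le Cv^{k/p},\qquad k\le3. \tag{18}$$

Expand the left side multilinearly. A word in parentheses will denote the iterated integral over $J$ of its letters. In such words, $x$ stands for any component of $x$, and $h,h'$ stand for any components of $h$.

*Pure words.* Those in $x$ alone are bounded by (14). Those of length $k$ in $h$ alone are at most $Cv^{k/r}$, by (9) and $r<2$.

*Mixed words of length two.* We have $|(xh)|\le v^{1/r}$ and $(hx)=(h)(x)-(xh)$. Both are at most $Cv^{1/r}\le Cv^{2/p}$.

*Words of length three with two letters from $h$.* Put $y_\tau=Z_{[s,\tau]}$. Its increment over $L=[\tau,\tau']$ is $Z_L+x([s,\tau])\otimes h(L)$. Hence $|y|_{r;J}\le Cv^{1/r}$, and (9) gives $|(xhh')|\le Cv^{2/r}$. The shuffle identities
$$(hxh')=(h)(xh')-(xhh')-(xh'h),$$
$$(hh'x)=(x)(hh')-(xhh')-(hxh')$$
give the same bound for the other two orders. Finally, $v^{2/r}\le v^{3/p}$.

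*Words of length three with one letter from $h$.* Their sum is $\partial_hS^3_J(x)$. If $q\ge4/3$, then $q>p/3$, and (14) gives
$$|\partial_hS^3_J(x)|\le C(\|h\|^{p/3}|J|)^{3/p}\le Cv^{3/p}.$$
If $q<4/3$, write each word as $\int_Jf\,dh$. Here $f_\tau$ is a coordinate of $S^2_{[s,\tau]}(x)$, of $x([s,\tau])\otimes x([\tau,t])$ or of $S^2_{[\tau,t]}(x)$. Chen's identity and (14) give $\sup_J|f|+|f|_{p;J}\le C|J|^{2/p}$. Since now $1/p+1/r>1$, (9) bounds the word by $C|J|^{2/p}v^{1/r}\le Cv^{3/p}$.

This proves (18). By superadditivity, $v(I)<1$ implies $[S(x+h)]_I\le Cv(I)$. Each interval counted by $N_\alpha$ therefore has $v(I)\ge\min(1,\alpha/C)$. The bound on $v([0,1])$ completes the proof. □

We conclude by isoperimetry, following [7]. By Lemma 10, for large $n$ the event $N_\alpha(S(\xi))\ge n$ forces $\operatorname{dist}(\xi,G)\ge cn^{1/q}$. So (G2) gives, for every $\alpha>0$,
$$\sup_m\mathbb P\big(N_\alpha(S(X^{\mathcal D_m}))\ge n\big)\le C\exp(-c\,n^{2/q}). \tag{19}$$
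By Theorem 1, a subsequence of $S(X^{\mathcal D_m})$ converges almost surely to $\mathbf X$ in $p$-variation. If $N_\alpha(\mathbf X)\ge n$, then eventually $N_{\alpha/2}(S(X^{\mathcal D_m}))\ge n$ along that subsequence. Fatou's lemma and (19) give (8).

**2. Necessity**

Assume (8). Let $h\in\mathcal H$ have a single nonzero component and $\|h\|_{\mathcal H}\le1$. Choose $M$ with $\mathbb P(\sup_t|X_t|\le M)\ge1/2$. The Cameron–Martin formula, Jensen's inequality and the symmetry of this event give
$$\mathbb P\big(\sup_t|X_t-\lambda h_t|\le M\big)\ge\tfrac12e^{-\lambda^2/2}.$$
Suppose that $|h(J)|=\varepsilon\le1$ on $\nu$ disjoint intervals, and take $\lambda=(2M+\alpha^{1/p})/\varepsilon$. On the event above, $|X(J)|^p\ge\alpha$ on each of them, so $N_\alpha(\mathbf X)\ge\nu$. Comparison with (8) yields $\nu\le C\varepsilon^{-q}$, with $C$ independent of $h$.

Now take disjoint $I_1,\dots,I_n$ and $\varepsilon=n^{-1/q}$. By continuity, $I_i$ contains $\lfloor|h(I_i)|/\varepsilon\rfloor$ disjoint intervals with $|h(J)|=\varepsilon$. Therefore
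$$\sum_{i=1}^n|h(I_i)|\le\varepsilon(n+C\varepsilon^{-q})\le Cn^{1-1/q},$$
which is (6).

### 6.3 Proof of Theorem 6

**1.** We use the following deterministic fact [12, Chapters 10–11]. On an interval with $[\mathbf x]_I\le1$, the displacement of the flow and its derivatives of orders $1,\dots,k$ are bounded by a constant depending only on $V,p,k$.

The interval $[0,1]$ can be cut into at most $N_1(\mathbf x)+1$ such intervals. The chain rule and induction on their number give
$$\sup_{t,y}\Big(|U_t(y)-y|+\sum_{i=1}^k|\nabla^iU_t(y)|\Big)\le C^{N_1(\mathbf x)+1}. \tag{20}$$
Since $2/\rho>1$, Theorem 5 shows that $\mathbb E\,e^{\lambda N_1(\mathbf X)}<\infty$ for every $\lambda$. The first claim follows.

**2.** We use independent copies of the noise, as Inahama does in [15]. Fix $k$, and let $\tilde X_1,\dots,\tilde X_k$ be independent copies of $X$. The enlarged process $(X,\tilde X_1,\dots,\tilde X_k)$ satisfies the hypotheses of Theorem 5. Let $(\xi,\tilde\xi_1,\dots,\tilde\xi_k)$ be its interpolation on the $m$-th partition used in (19).

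Write $\Phi(x)$ for the solution at time $t$ of the ordinary differential equation driven by $x$. For $i\le k$, the Hilbert–Schmidt norm of the $i$-th Malliavin derivative satisfies
$$\|D^i\Phi(\xi)\|^2=\tilde{\mathbb E}\,\Big|\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_i}\Phi\Big(\xi+\sum_{j=1}^k\sin(\varepsilon_j)\tilde\xi_j\Big)\Big|^2_{\varepsilon=0},$$
where $\tilde{\mathbb E}$ averages over the copies.

Regard $\varepsilon$ as an additional, constant state variable. The expression inside the expectation is then a derivative of the flow of an equation driven by the enlarged process. Its vector fields are bounded, with bounded derivatives. By (20), (19) and Jensen's inequality, the variables $\Phi(\xi)$ are bounded in $\mathbb D^{k,\nu}$ uniformly in $m$, for every $\nu\ge2$.

By Theorem 1 and the continuity of the solution map, they converge to $U_t(y)$ in probability, and hence in every $L^\nu$. An $L^\nu$ limit of a bounded sequence in $\mathbb D^{k,\nu}$ belongs to that space [18, Lemma 1.5.3]. So $U_t(y)\in\mathbb D^\infty$.

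**3.** By Chen's identity, $\sum_{k\ge0}\lambda^k|\mathbf X^k_I|$ is submultiplicative under concatenation of intervals. By the factorial decay in the extension theorem [17], it is at most $C_\lambda$ when $[\mathbf X]_I\le1$. On $[0,1]$ it is therefore at most $C_\lambda^{N_1(\mathbf X)+1}$, which is integrable.

Finally, by [8, Section 6], a random signature whose expectation has infinite radius of convergence is determined in law by that expectation.
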